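\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{geometry}
\usepackage[ruled]{algorithm2e}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathcal{N}}

\begin{document}

\title{Simultaneous confidence sets for ranks using tests of equalities only}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The partitioning principle gives simultaneous confidence sets for the ranks of Gaussian centers by testing every configuration of equalities and inequalities between them. The inequalities are costly, because critical values have to be calculated in the least favorable case. We prove that this cost can be avoided. It suffices to test the equalities, with any test whose acceptance region is convex, and to order the centers by their restricted estimates. This holds in finite samples, for any number of centers and any covariance matrix, and was known only for the likelihood ratio test. The result applies to the signs of any finite family of linear functions. It therefore yields directional conclusions from closed testing under arbitrary correlation, with no change in the critical values. If the directions are read from the sample instead, the error rate can approach one. As consequences, every partitioning procedure with convex acceptance regions can be recalibrated conditionally without ever losing a rejection, and we obtain a simple algorithm which uniformly improves Tukey's procedure for ranks and its sequential version. The proof writes the sample as a Brownian motion which keeps every tie it meets, plus a residual which is conditionally Gaussian.
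\end{abstract}

\section{Introduction}
League tables of hospitals, schools or regions are built from noisy indicators, and a position in such a table means little without a statement of its uncertainty \cite{GS}. Confidence sets for ranks provide this statement, but they tend to be wide. One reason is that a ranking consists of directions. Many powerful procedures exist for showing that two institutions differ. Most of them come with no guarantee about which of the two is better, and so they are not used for ranks.

Formally, we observe $Y=(y_1,\dots,y_n)$ with
\begin{equation}\label{eq:model}
Y\sim\NN(\mu,\Sigma),
\end{equation}
where the centers $\mu_1,\dots,\mu_n$ are unknown and $\Sigma$ is known and positive definite. Al Mohamad, van Zwet, Goeman and Solari \cite{TR,EJS} proposed, for diagonal $\Sigma$, to apply the partitioning principle \cite{FS} to hypotheses such as $\mu_1=\mu_3<\mu_2<\mu_4$. A level $\alpha$ test of such a hypothesis must allow for the possibility that all its inequalities are nearly ties. The report \cite{TR} asks for critical values which avoid this least favorable case. For the likelihood ratio (LR) test, its Proposition 6.1 proposes the $\chi^2$ quantile whose degrees of freedom count the equalities alone. The resulting test of a single hypothesis does not have level $\alpha$: a hypothesis without equalities is rejected as soon as two observations are out of order. However, paragraph 6.2 of the report observes that an error about the ranks requires more, namely the rejection of all hypotheses with additional equalities as well. The critical values which this observation allows are left as an open problem. We solve it here for all tests with convex acceptance regions.

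Earlier work falls into four groups. The first uses the least favorable case. It includes Tukey's Honest Significant Difference (HSD) \cite{Biom} and its sequential versions \cite{Seq,MRSW}; see also \cite{KWW}. The second spends a part of $\alpha$ on a confidence region for the nuisance parameters \cite{BB,RSW}, and so it is sometimes less powerful than the first. The third is specific to the LR statistic. Proving a conjecture of Wollan and Dykstra \cite{WD}, Al Mohamad et al.\ \cite{Adapt} showed that its degrees of freedom may be taken as the number of constraints active at the restricted estimate; see also \cite{CS}. This implies the LR case of our theorem, but the proof uses polar coordinates and depends on the acceptance regions being balls. The fourth group tests equalities by closed testing \cite{MPG} and then reads the directions from the sample. Shaffer \cite{Shaffer} proved that this controls directional errors for step-down tests of independent statistics under distributional conditions. Later results \cite{Finner,SSF,GR,HS} concern independence, special forms of dependence or special procedures. Excess error rates have been found with nearly collinear statistics \cite{WBT}, and the step-down range tests \cite{Welsch} were set aside in \cite{Biom} for lack of a directional guarantee.

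Our main result (Theorem \ref{thm:main}) can be stated in one sentence. \emph{If every set of equalities is tested at level $\alpha<1/2$ with a convex acceptance region, then with probability at least $1-\alpha$ there is an unrejected set of equalities whose restricted estimate contains all the true ties and orders no pair wrongly.} Convexity costs no power, since such tests form a complete class. The theorem holds for any finite family of linear functions of $\mu$, and so it extends closed testing to directions in every Gaussian linear model. It also allows critical values to be calculated conditionally on the restricted estimate, or by a parametric bootstrap at that estimate, although the usual bootstrap fails for ranks near ties \cite{HM}. We show that neither convexity nor the use of restricted estimates can simply be dropped. Whether the unmodified step-down range tests control directional errors for five or more centers is a separate question, which we do not decide.

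The proof uses a Brownian motion which stays on each face of a cone once it has reached it. This process is the continuous version of the walk of Lovett and Meka \cite{LM} in discrepancy theory. For ranks with diagonal $\Sigma$ it is a system of coalescing particles of the kind studied in \cite{Kon}. Our contribution is to use it to turn errors of direction into errors about true equalities.

Section \ref{sec:def} fixes the notation. Section \ref{sec:dist} gives the representation of the sample, and Section \ref{sec:main} proves the main theorem. Section \ref{sec:crit} derives the critical values. Section \ref{sec:tukey} applies them to Tukey's procedure. Section \ref{sec:raw} examines when directions may be read from the sample. The appendix treats tests which are not convex.

\section{Confidence sets for ranks and for signs}\label{sec:def}
Let $\mathcal S_n$ be the set of permutations of $\{1,\dots,n\}$. Following \cite{TR}, the rankings of $\theta\in\RR^n$ are
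\[
R(\theta)=\{p\in\mathcal S_n:\ \theta_{p(1)}\le\dots\le\theta_{p(n)}\},
\]
so that tied centers share a set of ranks. We look for $S(Y)\subset\mathcal S_n$ such that
\begin{equation}\label{eq:cover}
\PP_\mu\big(R(\mu)\subset S(Y)\big)\ge1-\alpha\qquad\text{for all }\mu .
\end{equation}
The smallest and largest positions of each center over $S(Y)$ then form simultaneous confidence intervals for the ranks.

The rankings are determined by the signs of the differences $\theta_i-\theta_j$. We work with an arbitrary family $\ell_1,\dots,\ell_m$ of nonzero linear functions on $\RR^n$. The \emph{ranking problem} is the case where these are the pairwise differences.

\begin{definition}[Partitions]
A partition is a nonempty set $H\subset\RR^n$ obtained by prescribing the sign ($-$, $0$ or $+$) of every $\ell_j$. We say that $H$ covers $\mu$ if, for every $j$, the sign of $\ell_j$ on $H$ is either $0$ or the sign of $\ell_j(\mu)$.
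\end{definition}

For instance, three centers with $A<B<C$ are covered by the four partitions
\[
A<B<C,\qquad A=B<C,\qquad A<B=C,\qquad A=B=C .
\]
In the ranking problem $R(\theta)$ is the same set $R(H)$ for all $\theta\in H$. If $H$ covers $\mu$, then $R(\mu)\subset R(H)$.

An \emph{equality hypothesis} is a subspace $L=\{\theta:\ell_j(\theta)=0,\ j\in J\}$, where $J$ may be empty. Its \emph{restricted estimate} is
\[
\hat\theta_L=\operatorname*{argmin}_{\theta\in L}\ (Y-\theta)^T\Sigma^{-1}(Y-\theta).
\]
In the ranking problem with diagonal $\Sigma$, it replaces the observations in each block of tied centers by their weighted average. If $\mu\in L$, the residual $Y-\hat\theta_L$ is independent of $\hat\theta_L$ and has a distribution $\NN(0,\Sigma_L)$ which does not depend on $\mu$. We denote by $Z_L$ a vector with this distribution. In the positive semidefinite order,
\begin{equation}\label{eq:order}
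\Sigma_L\preceq\Sigma_{L'}\preceq\Sigma\qquad\text{whenever }L'\subset L .
\end{equation}
For a partition $H$, let $L(H)$ be the hypothesis formed by its equalities. We write $\hat\theta_H$, $\Sigma_H$ and $Z_H$ for the objects attached to $L(H)$. Note that $\hat\theta_H$ ignores the inequalities of $H$ and need not belong to $H$. Finally, $\Phi$ is the standard normal distribution function.

\section{The distribution of the sample under order constraints}\label{sec:dist}
The first lemma writes the distribution of the sample as a mixture. In each component, the equalities of some covering partition are true, the restricted estimate has no error, and the residual is no more variable than it is under these equalities.

\begin{lemma}\label{lem:dec}
For every $\mu$ there exist random vectors $M$, $E$ and a random matrix $\Gamma$ such that, if $H$ denotes the partition containing $M$:
\begin{enumerate}[(i)]
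\item $H$ covers $\mu$;
\item given $(M,\Gamma)$, the vector $E$ is distributed as $\NN(0,\Gamma)$, and $\Gamma\preceq\Sigma_H$;
\item $Y=M+E$ is distributed as $\NN(\mu,\Sigma)$;
\item for this $Y$ we have $\hat\theta_H=M$ almost surely.
\end{enumerate}
\end{lemma}
\begin{proof}
After the change of variables $\theta\mapsto\Sigma^{-1/2}\theta$, the functions $\ell_j$ are still linear. We may therefore assume that $\Sigma=I$. For $x\in\RR^n$, let $J(x)=\{j:\ell_j(x)=0\}$, and let $P(x)$ be the orthogonal projection on $\{\theta:\ell_j(\theta)=0,\ j\in J(x)\}$. If $x$ lies in the partition $H$, then $\hat\theta_H=P(x)Y$ and $\Sigma_H=I-P(x)$.

Let $W$ and $W'$ be independent standard Brownian motions in $\RR^n$. Set $\tau_0=0$ and $M_0=\mu$. As long as $\tau_k<1$, define
\[
M_t=M_{\tau_k}+P(M_{\tau_k})(W_t-W_{\tau_k}),\qquad P_t=P(M_{\tau_k}),\qquad \tau_k<t\le\tau_{k+1}.
\]
Here $\tau_{k+1}$ is the first time at which $\ell_j(M_t)=0$ for some $j\notin J(M_{\tau_k})$, or $1$ if this does not happen before time $1$. The $\tau_k$ are stopping times of $W$. A function $\ell_j$ which has reached zero stays at zero, so time $1$ is reached in at most $m+1$ steps. Put
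\[
M=M_1=\mu+\int_0^1P_t\,dW_t,\qquad E=\int_0^1(I-P_t)\,dW'_t,\qquad \Gamma=\int_0^1(I-P_t)\,dt .
\]

The path $t\mapsto\ell_j(M_t)$ is continuous, starts at $\ell_j(\mu)$ and never leaves zero once there. This gives (i).

The process $(P_t)$ and the pair $(M,\Gamma)$ are functions of $W$. Given $W$, the vector $E$ is the integral of a deterministic step function against the Brownian motion $W'$, so it is $\NN(0,\Gamma)$. The sets $J(M_t)$ increase with $t$. Hence $I-P_t\preceq I-P(M)=\Sigma_H$ for all $t\le1$, and integration gives (ii).

Next, consider
\[
X_t=\int_0^tP_u\,dW_u+\int_0^t(I-P_u)\,dW'_u .
\]
This is a continuous martingale for the filtration of $(W,W')$. Since $P_u$ is an orthogonal projection, its quadratic covariation matrix is $\int_0^t\{P_u^2+(I-P_u)^2\}\,du=tI$. By L\'evy's characterization, $X$ is a standard Brownian motion. As $M+E=\mu+X_1$, we get (iii).

Finally, $P(M)M=M$ by definition, and $P(M)E=0$ almost surely by (ii). Thus $P(M)Y=M$, which is (iv).
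\end{proof}

\begin{remark}
For ranks with independent observations of variances $\sigma_i^2$, the process $M_t$ consists of $n$ Brownian particles started at the centers. Particles which meet form a block $B$, which then moves with variance $(\sum_{i\in B}\sigma_i^{-2})^{-1}$ per unit of time. Only the motion of the blocks decides which blocks form. The noise inside the blocks plays no part in this, and that is why it remains Gaussian after conditioning. The construction depends on $\mu$ and is used only in the proof.
\end{remark}

The second lemma says that a convex test keeps its level when the covariance is reduced. Part (a) is due to Anderson \cite{Anderson}. Part (b) follows from Ehrhard's inequality \cite{Ehrhard}: for a nondegenerate Gaussian measure $\gamma$, convex sets $A,B$ of measure in $(0,1)$ and $\lambda\in[0,1]$,
\[
\Phi^{-1}\big(\gamma(\lambda A+(1-\lambda)B)\big)\ge\lambda\Phi^{-1}(\gamma(A))+(1-\lambda)\Phi^{-1}(\gamma(B)).
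\]
Consequences of this kind are known in discrepancy theory \cite{DGLN}. We include the argument.

\begin{lemma}\label{lem:shrink}
Let $E\sim\NN(0,\Gamma_1)$ and $Z\sim\NN(0,\Gamma_2)$ with $\Gamma_1\preceq\Gamma_2$, and let $A$ be closed and convex. If (a) $A=-A$, or (b) $\PP(Z\in A)>1/2$, then $\PP(E\in A)\ge\PP(Z\in A)$.
\end{lemma}
\begin{proof}
We prove (b). By restricting to the range of $\Gamma_2$, we may assume that $\Gamma_2$ is invertible. We may also assume that $A$ is not the whole space. It has nonempty interior, because it is convex and has positive probability.

Suppose first that $\Gamma_1$ is invertible. The function $h(u)=\Phi^{-1}(\PP(E\in A-u))$ is finite, and it is concave by Ehrhard's inequality. So there is a vector $g$ with $h(u)\le h(0)+g^Tu$ for all $u$. Write $Z=E+U$ with $U\sim\NN(0,\Gamma_2-\Gamma_1)$ independent of $E$. Then
\[
\frac12<\PP(Z\in A)=\EE\,\Phi(h(U))\le\EE\,\Phi\big(h(0)+g^TU\big)=\Phi\left(\frac{h(0)}{\sqrt{1+\operatorname{Var}(g^TU)}}\right).
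\]
It follows that $h(0)>0$, and so the last term is at most $\Phi(h(0))=\PP(E\in A)$.

For singular $\Gamma_1$, apply this to $(1-\varepsilon)\Gamma_1+\varepsilon\Gamma_2$ and let $\varepsilon\to0$. Since $A$ is closed, the inequality passes to the limit by the portmanteau theorem.
\end{proof}

\section{Producing confidence sets from tests of equalities}\label{sec:main}
\begin{definition}[Local tests]\label{def:local}
A local test for the partition $H$ is a family of closed convex sets $A_H(\theta)\subset\RR^n$, $\theta\in H$, with measurable graph, such that
\begin{equation}\label{eq:level}
\PP\big(Z_H\in A_H(\theta)\big)\ge1-\alpha\qquad\text{for all }\theta\in H .
\end{equation}
The partition $H$ is retained if $\hat\theta_H\in H$ and $Y-\hat\theta_H\in A_H(\hat\theta_H)$.
\end{definition}

Condition \eqref{eq:level} involves only the distribution of the residual under the equalities of $H$. In the simplest case $A_H(\theta)$ is the acceptance region of an ordinary test of $L(H)$, such as a $\chi^2$ test, a range test, a weighted Bonferroni test, or an intersection of these with joint level $\alpha$. Different partitions may use different tests.

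\begin{theorem}\label{thm:main}
Let $\alpha<1/2$. For any local tests and every $\mu\in\RR^n$,
\begin{equation}\label{eq:main}
\PP_\mu\big(\text{some retained partition covers }\mu\big)\ge1-\alpha .
\end{equation}
In the ranking problem, the union $S(Y)$ of the sets $R(H)$ over the retained partitions therefore satisfies \eqref{eq:cover}.

For symmetric regions, the level and the scale may be arbitrary. Precisely, let $\alpha\in(0,1)$, let $Y\sim\NN(\mu,\sigma^2\Sigma)$, and let $s$ be an estimate of $\sigma$ independent of $Y$. Then \eqref{eq:main} holds for closed convex regions $A_H(\theta,s)=-A_H(\theta,s)$ such that $\PP(\sigma Z_H\in A_H(\theta,s))\ge1-\alpha$ for all $\theta\in H$, where $Z_H$ is independent of $s$.
\end{theorem}
\begin{proof}
The event in \eqref{eq:main} depends only on $Y$, so we may use the version $Y=M+E$ of Lemma \ref{lem:dec}. Let $H$ be the partition containing $M$. It covers $\mu$, its restricted estimate is $M\in H$, and its residual is $E$. It is thus retained exactly when $E\in A_H(M)$. Given $(M,\Gamma)$, the set $A_H(M)$ is fixed and $E\sim\NN(0,\Gamma)$ with $\Gamma\preceq\Sigma_H$. By \eqref{eq:level} and Lemma \ref{lem:shrink}(b),
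\[
\PP\big(E\in A_H(M)\mid M,\Gamma\big)\ge1-\alpha .
\]
Taking expectations gives \eqref{eq:main}.

For the second statement, apply Lemma \ref{lem:dec} to $\sigma^2\Sigma$, which gives the same restricted estimates as $\Sigma$, and take $s$ independent of $(M,\Gamma,E)$. Use Lemma \ref{lem:shrink}(a) given $(M,\Gamma,s)$, and integrate over $s$ and then over $(M,\Gamma)$.
\end{proof}

Recall that closed testing rejects $\ell_j(\mu)=0$ when it rejects every equality hypothesis on which $\ell_j$ vanishes. The theorem adds directions to these rejections.

\begin{corollary}\label{cor:closed}
Let each equality hypothesis $L$ be tested at level $\alpha<1/2$ with a closed convex acceptance region for $Y-\hat\theta_L$. Let $\mathcal U$ be the family of unrejected hypotheses. With probability at least $1-\alpha$, the following statements are all true:
\begin{enumerate}[(i)]
\item $\ell_j(\mu)\ne0$ for every $j$ rejected by closed testing;
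\item $\ell_j(\mu)>0$ for every $j$ such that $\ell_j(\hat\theta_L)>0$ for all $L\in\mathcal U$;
\item $\ell_j(\mu)<0$ for every $j$ such that $\ell_j(\hat\theta_L)<0$ for all $L\in\mathcal U$.
\end{enumerate}
For symmetric regions, this holds at any level and with an estimated scale.
\end{corollary}
\begin{proof}
Use the test of $L(H)$ as the local test of $H$. On the event in \eqref{eq:main}, some $H$ covers $\mu$ and satisfies $L(H)\in\mathcal U$ and $\hat\theta_H\in H$. If $\ell_j(\mu)=0$, then $\ell_j$ vanishes on $L(H)$, which gives (i). If $\ell_j(\hat\theta_H)\neq0$, it has the sign of $\ell_j(\mu)$, which gives (ii) and (iii).
\end{proof}

In regression, for example, the sign of a coefficient may be asserted when it is the same in the least squares fits of all unrejected submodels. If the $\ell_j(Y)$ are independent, setting some of them to zero leaves the others unchanged. Every rejection then receives the direction seen in the sample, in agreement with \cite{Shaffer,Finner}.

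\begin{remark}[Convexity]
For any level $\alpha$ test of $L$ based on the residual, there is a level $\alpha$ test with a convex acceptance region which is at least as powerful at every alternative \cite{Birnbaum,MT}. So the assumption costs no power when $\Sigma$ is known. Without it the coverage can be arbitrarily low; see Appendix \ref{app}.
\end{remark}

\begin{remark}[Number of tests]
Among the partitions with given equalities, at most one contains the restricted estimate. In the ranking problem we thus perform one test for each way of grouping the centers. The groups need not be consecutive in the empirical order. We do not use the further reduction to consecutive groups stated in \cite[Proposition 7.1]{TR}.
\end{remark}

\section{Critical values without the least favorable case}\label{sec:crit}
\subsection{Recalibrating a partitioning procedure}
Suppose that each partition $H$ is tested with a convex statistic $T_H:\RR^n\to\RR$. Any closed convex acceptance region can be described in this way, by taking the distance to it. Let $Z\sim\NN(0,\Sigma)$. For $\theta\in H$, define
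\begin{align*}
c_H(\theta)&=\text{the $(1-\alpha)$ quantile of }T_H(\theta+Z_H),\\
b_H(\theta)&=\text{the $(1-\alpha)$ quantile of }T_H(\theta+Z),
\end{align*}
and let $\bar c_H=\sup_{\theta\in H}b_H(\theta)$. The first is the quantile of $T_H(Y)$ under $H$ given $\hat\theta_H=\theta$, and it involves no unknown parameter. The second is the parametric bootstrap quantile at $\theta$. The third is the least favorable quantile, that is, the smallest constant critical value which the partitioning principle allows.

\begin{proposition}\label{prop:recal}
Let $\alpha<1/2$. Then $c_H(\theta)\le b_H(\theta)\le\bar c_H$ for all $\theta\in H$. Moreover, \eqref{eq:main} holds if we retain only the partitions such that
\begin{equation}\label{eq:rule}
\hat\theta_H\in H\qquad\text{and}\qquad T_H(Y)\le c_H(\hat\theta_H).
\end{equation}
For every sample, the resulting confidence set is contained in the one given by the partitioning principle with the same statistics.
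\end{proposition}
\begin{proof}
The set $\{z:T_H(\theta+z)\le b_H(\theta)\}$ is closed and convex, and it contains $Z$ with probability at least $1-\alpha>1/2$. By \eqref{eq:order} and Lemma \ref{lem:shrink}(b), the same is true of $Z_H$. Hence $c_H(\theta)\le b_H(\theta)$. The sets $A_H(\theta)=\{z:T_H(\theta+z)\le c_H(\theta)\}$ satisfy Definition \ref{def:local}, so Theorem \ref{thm:main} applies. Finally, \eqref{eq:rule} implies $T_H(Y)\le\bar c_H$.
\end{proof}

In particular, the bootstrap critical values $b_H(\hat\theta_H)$ are valid in finite samples, however close the centers are. For the LR statistic, $T_H$ is the squared Mahalanobis distance to $H$, and $T_H(\theta+Z_H)\sim\chi^2(k)$, where $k$ is the number of independent equalities. We recover the critical values proposed in \cite{TR}.

\subsection{The exact confidence level}
We now determine the exact coverage when the tests depend only on the equalities.

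\begin{proposition}\label{prop:exact}
Consider the ranking problem with diagonal $\Sigma$. Let each equality hypothesis $L$ be tested with a compact convex region $A_L$ such that $\beta_L=\PP(Z_L\in A_L)>1/2$. Then
\[
\inf_\mu\PP_\mu\big(R(\mu)\subset S(Y)\big)=\min_L\beta_L .
\]
\end{proposition}
\begin{proof}
Theorem \ref{thm:main} with $\alpha=1-\min_L\beta_L$ gives the lower bound. For the upper bound, fix $L$, a partition $H$ with $L(H)=L$ and a point $\theta\in H$. Take $\mu=t\theta$ with $t\to\infty$. The regions are bounded, so with probability tending to one we reject every hypothesis which ties centers from different blocks of $H$. Assume that this happens, that the observations are distinct, and that $R(\mu)\subset S(Y)$.

Let $p\in R(\mu)$ list the centers of each block of $H$ in decreasing order of their observations. Then $p\in R(H')$ for some retained $H'$. The blocks of $H'$ are consecutive runs of $p$, and each lies inside a block of $H$. If two of them lay in the same block of $H$, the earlier one would have the larger weighted average. This contradicts $\hat\theta_{H'}\in H'$. Thus $H'=H$, and the test of $L$ did not reject. That event has probability $\beta_L$ for every $t$.
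\end{proof}

So the confidence set has level $1-\alpha$ if and only if every test has level $\alpha$ for its equalities. For these tests, the critical values sought in \cite[paragraph 6.2]{TR} are exactly the ordinary ones.

\section{An improvement of Tukey's procedure}\label{sec:tukey}
In this section the observations are independent with variances $\sigma_i^2$, and $\sigma_{ij}=(\sigma_i^2+\sigma_j^2)^{1/2}$. Write $i\le_Hj$ if $\theta_i\le\theta_j$ on $H$. We test $H$ by its largest standardized violation,
\begin{equation}\label{eq:TH}
T_H(y)=\max_{i\ne j,\ i\le_Hj}\frac{(y_i-y_j)_+}{\sigma_{ij}},
\end{equation}
which is convex. Rule \eqref{eq:rule} goes through all groupings of the centers. The following shortcut needs only $O(n^2)$ quantiles.

For a threshold $c\in[0,\infty]$, call $u$ a neighbor of $i$ if $|y_u-y_i|\le c\,\sigma_{iu}$. In particular, $i$ is its own neighbor. Let $y_i^-(c)$ and $y_i^+(c)$ be the smallest and largest observations among the neighbors of $i$. Define
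\[
\mathcal E(c)=\{(i,j):i\neq j,\ y_i-y_j\le c\,\sigma_{ij}\},\qquad g_{ij}(c)=\big(y_j^-(c)-y_i^+(c)\big)_+ .
\]
With the sample held fixed and $Z\sim\NN(0,\Sigma)$, let $F(c)$ be the $(1-\alpha)$ quantile of
\begin{equation}\label{eq:F}
\max_{(i,j)\in\mathcal E(c)}\frac{\big(Z_i-Z_j-g_{ij}(c)\big)_+}{\sigma_{ij}} .
\end{equation}
The function $F$ is nondecreasing, and $F(\infty)$ is the critical value of Tukey's HSD.

\begin{algorithm}[ht]
\caption{A step-down algorithm with gaps}\label{algo}
\KwData{$y_1,\dots,y_n$, $\sigma_1,\dots,\sigma_n$ and a level $\alpha<1/2$.}
\KwResult{Simultaneous confidence intervals $[a_i,b_i]$ for the ranks.}
Set $c=\infty$\;
\Repeat{$\mathcal E(c)$ has not changed}{Replace $c$ by $F(c)$\;}
Set $a_i=1+\#\{j:y_i-y_j>c\,\sigma_{ij}\}$ and $b_i=n-\#\{j:y_j-y_i>c\,\sigma_{ij}\}$\;
\end{algorithm}

If all the gaps $g_{ij}$ are replaced by zero, Algorithm \ref{algo} becomes the sequential Tukey procedure of \cite{Seq}, which is also the Gaussian form of the step-down method of \cite{MRSW}. That procedure keeps correcting for the wrong direction of every pair, even when the two observations are very far apart. The gaps discount such pairs, and no part of $\alpha$ is spent on estimating them.

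\begin{proposition}\label{prop:algo}
The intervals of Algorithm \ref{algo} have simultaneous confidence level at least $1-\alpha$. For every sample, they are contained in those of the sequential Tukey procedure and in those of Tukey's HSD.
\end{proposition}
\begin{proof}
Let $c_0=\infty$ and $c_{k+1}=F(c_k)$. By Proposition \ref{prop:recal} applied to \eqref{eq:TH}, with probability at least $1-\alpha$ some partition $H$ covers $\mu$ and satisfies
\[
\hat\theta_H\in H,\qquad T_H(Y)\le b_H(\hat\theta_H).
\]
Work on this event, and write $\hat\theta=\hat\theta_H$ and $b=b_H(\hat\theta)$. We show by induction that $b\le c_k$ for all $k$.

Assume that $b\le c_k$. Then $T_H(Y)\le c_k$, so every pair of distinct indices with $i\le_Hj$ belongs to $\mathcal E(c_k)$. In particular, all centers tied with $i$ in $H$ are neighbors of $i$. Their weighted average $\hat\theta_i$ therefore lies in $[y_i^-(c_k),y_i^+(c_k)]$. Since $\hat\theta\in H$, we get
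\[
\hat\theta_j-\hat\theta_i\ge g_{ij}(c_k)\qquad\text{whenever }i\le_Hj .
\]
So $T_H(\hat\theta+Z)$ is at most the maximum \eqref{eq:F} with $c=c_k$, for every value of $Z$. Taking quantiles gives $b\le c_{k+1}$.

Now $\mu_i\le\mu_j$ implies $i\le_Hj$, and hence $y_i-y_j\le c_k\sigma_{ij}$ for all $k$. Every comparison counted in $a_i$ or $b_i$ is thus a true strict inequality, and the intervals contain the sets of ranks.

For the second claim, setting the gaps to zero can only increase $F$. As $F$ is nondecreasing, induction shows that $c_k$ is at most the $k$th threshold of the sequential procedure. The first threshold of both procedures is that of the HSD.
\end{proof}

\begin{example}
Take $n=100$, $\sigma_i=1$, $\alpha=0.05$ and $y_i=5.2\,i$. Consecutive observations have standardized difference $3.68$. The HSD threshold is $c_1=4.30$ \cite{Harter}. The sequential procedure keeps at least one direction of every pair. By the symmetry $Z\mapsto-Z$, its threshold stays above the HSD threshold at level $2\alpha$, which is $4.11$. Both methods leave three possible ranks for every center except the first and the last.

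In \eqref{eq:F} with $c=c_1$, exactly $296$ ordered pairs have gap zero, and the others have gap at least $5.2$. Since $296\,\Phi(-3.6)+4950\,\Phi(-7.2)<0.05$, we have $c_2\le3.6$. Algorithm \ref{algo} therefore gives a single rank to every center.
\end{example}

\section{Reading the directions from the sample}\label{sec:raw}
It is common practice to give each rejection the sign of $\ell_j(Y)$. Corollary \ref{cor:closed} justifies this for every procedure in which no unrejected hypothesis can reverse the sign of a rejected $\ell_j$. We give two related applications of Theorem \ref{thm:main}, and then show that the practice is not valid in general. In the two applications, $Y\sim\NN(\mu,\sigma^2\Sigma)$, the estimate $s>0$ is independent of $Y$, the distribution of $s/\sigma$ is known, and $\alpha\in(0,1)$.

\subsection{The step-down maximum test}
Let $Z\sim\NN(0,\Sigma)$ be independent of $s$. Scale the $\ell_j$ so that $X_j=\ell_j(Z)$ has variance one, and let $t_j=\ell_j(Y)/s$. For $J\subset\{1,\dots,m\}$, let $q(J)$ be the $(1-\alpha)$ quantile of
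\[
\frac{\sigma}{s}\,\max_{1\le j\le m}\big|\EE(X_j\mid X_l,\ l\in J)\big| .
\]
The usual step-down test takes the maximum over $j\in J$ only. Here each rejected statistic is replaced by its regression on the remaining ones.

\begin{proposition}
Let $J_0=\{1,\dots,m\}$ and $J_{k+1}=\{j:|t_j|\le q(J_k)\}$. With probability at least $1-\alpha$, for all $k$ and all $j\notin J_k$, the value $\ell_j(\mu)$ is nonzero and has the sign of $t_j$.

Suppose that the correlation matrix of $X$ has an inverse $K$ with $K_{jj}\ge\sum_{l\ne j}|K_{jl}|$ for all $j$. Then $q(J)$ is the usual critical value, so the usual step-down test controls directional errors.
\end{proposition}
\begin{proof}
If $L$ is defined by the equalities in $J$, then $Z_L$ is distributed as $\EE(Z\mid X_l,\ l\in J)$. So $q(J)$ is the quantile of $\max_j|\ell_j(\sigma Z_L)|/s$. By \eqref{eq:order} and Lemma \ref{lem:shrink}(a), it is nondecreasing in $J$.

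For a partition $H$ with set of equalities $J$, use the region $\{z:\max_j|\ell_j(z)|\le s\,q(J)\}$. By Theorem \ref{thm:main}, with probability at least $1-\alpha$ some such $H$ covers $\mu$ and satisfies $\hat\theta_H\in H$ and
\[
\big|t_j-\ell_j(\hat\theta_H)/s\big|\le q(J)\qquad\text{for all }j .
\]
For $j\in J$ this says that $|t_j|\le q(J)$, and induction gives $J\subset J_k$ for all $k$. If $j\notin J_{k+1}$, then $|t_j|>q(J_k)\ge q(J)$. Hence $\ell_j(\hat\theta_H)$ is nonzero and has the sign of $t_j$. Since $H$ covers $\mu$, this is also the sign of $\ell_j(\mu)$.

For the second part, $x=\EE(X\mid X_l,\ l\in J)$ is the solution of $x_j=X_j$ for $j\in J$ and $(Kx)_j=0$ for $j\notin J$. Replace $K$ by $K+\varepsilon I$ in this system. If $\max_j|x_j|$ were positive and attained at some $j\notin J$, we would get $K_{jj}+\varepsilon\le\sum_{l\neq j}|K_{jl}|$, which is false. Letting $\varepsilon\to0$ gives $\max_j|x_j|=\max_{j\in J}|X_j|$.
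\end{proof}

The condition on $K$ says that the coefficients in the regression of $X_j$ on the other statistics have absolute sum at most one. It holds for a common nonnegative correlation. It also holds for every nondegenerate Gaussian Markov chain, where this sum is $(a+b)/(1+ab)$ for absolute correlations $a$ and $b$ with the adjacent statistics.

\subsection{Multiple range tests for four centers}
Let $\Sigma=I$. A multiple range test with constants $c_2\le\dots\le c_n$ declares $\mu_i>\mu_j$ if $y_i>y_j$ and every set $B$ containing $i$ and $j$ has range greater than $s\,c_{|B|}$. Its constants are chosen so that, for any grouping of the centers into tied blocks, all blocks have range at most $s\,c_{|B|}$ with probability at least $1-\alpha$ \cite{Welsch}.

\begin{proposition}
For $n=4$, such a test makes no false declaration with probability at least $1-\alpha$.
\end{proposition}
\begin{proof}
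By Theorem \ref{thm:main}, with this probability there is a partition covering $\mu$ whose block averages $\hat\theta$ are in its order and whose blocks all pass their range tests. Suppose that $\mu_i\le\mu_j$ and $y_i>y_j$, so that $\hat\theta_i\le\hat\theta_j$. If $i$ and $j$ share a block, nothing is declared about them.

Otherwise, one of their two blocks spans an interval containing both $y_i$ and $y_j$. Indeed, if $j$ is alone in its block, then $\hat\theta_i\le y_j<y_i$ and the block of $i$ will do. The case where $i$ is alone is symmetric. If both blocks are pairs, their intervals have midpoints $\hat\theta_i\le\hat\theta_j$, and the longer one will do. Adding the missing center to this block leaves its range unchanged and does not lower its critical value. So again nothing is declared.
\end{proof}

\subsection{Why restricted estimates are needed}
Westfall, Bretz and Tobias \cite{WBT} found directional error rates above the nominal level with nearly collinear statistics. The next result shows that the failure can be complete, even for ranks and with standard tests.

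\begin{proposition}
Let $\alpha,\eta\in(0,1)$. There are a ranking problem \eqref{eq:model} and a closed testing procedure made of level $\alpha$ $\chi^2$ tests and Bonferroni tests with the following property. With probability at least $1-\eta$, it rejects $\mu_i=\mu_j$ for a pair with $\mu_i<\mu_j$ and $y_i>y_j$.
\end{proposition}
\begin{proof}
Let $X\sim\NN(0,I_d)$ and $c=\Phi^{-1}(1-\alpha/(d^2+d))$. Since $c=O(\sqrt{\log d})$, we can fix $d$ such that $\PP(\|X\|_1/\sqrt d>c)>1-\eta$. Let $n=2^d+1$, let $v_1,\dots,v_{n-1}$ be the points of $\{\pm d^{-1/2}\}^d$, and let $v_n=0$. The space $V=\{(v_i^Tx)_{i\le n}:x\in\RR^d\}$ has dimension $d$. If $L$ has more than $d$ independent equalities, then $L+V$ is a proper subspace of $\RR^n$. Choose $u$ outside these finitely many subspaces, with $u_n>u_i$ for all $i<n$. Put
\[
y_i=\varepsilon u_i+v_i^TX+\varepsilon^2W_i,
\]
where $W\sim\NN(0,I_n)$ is independent of $X$. Thus $\mu=\varepsilon u$.

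Test each $L$ with more than $d$ independent equalities by the $\chi^2$ test. There is a unit vector $a$ orthogonal to $L+V$ with $a^Tu\ne0$. By the Cauchy--Schwarz inequality, the $\chi^2$ statistic is at least
\[
(a^TY)^2/\operatorname{Var}(a^TY)=(a^Tu/\varepsilon+a^TW)^2 .
\]
So all these hypotheses are rejected with probability tending to one as $\varepsilon\to0$.

Any other $L$ ties at most $d(d+1)/2$ pairs. Reject it if one of these pairs has absolute standardized difference above $c$. This test has level $\alpha$. When all the $\chi^2$ tests reject, closed testing therefore rejects every pair whose standardized difference exceeds $c$. As $\varepsilon\to0$, the largest standardized difference $y_i-y_n$ over $i<n$ tends to $\max_iv_i^TX=\|X\|_1/\sqrt d$. Since $\mu_i<\mu_n$ for all $i<n$, the claim holds for small $\varepsilon$.
\end{proof}

\appendix
\section{Tests whose acceptance regions are not convex}\label{app}
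We show that without convexity the coverage of $S(Y)$ can be arbitrarily close to zero, even for independent observations with equal variances.

Take $r$ pairs of centers, and observations with variance $1/2$. In each pair the second center exceeds the first by $\delta$, so the differences $D_1,\dots,D_r$ within the pairs are independent $\NN(\delta,1)$ variables. Fix $\lambda>0$, take $r=\lfloor\lambda/\Phi(-\delta)\rfloor$ and let $\delta\to\infty$. Hypotheses which tie centers from different pairs are tested by the $\chi^2$ test. We place the pairs so far apart that all these hypotheses are rejected with probability tending to one.

Any other hypothesis ties the pairs in some set $J$. If $k=|J|\ge1$, reject it in either of two cases:
\begin{enumerate}[(a)]
\item $\min_{j\in J}|D_j|\le\alpha/k$;
\item $k\ge k_0$ and at most $k/4$ of the $D_j$, $j\in J$, are negative.
\end{enumerate}
Under the hypothesis, (a) has probability at most $\alpha\sqrt{2/\pi}<0.8\alpha$. Choose $k_0$ so that (b) has probability at most $0.2\alpha$ for all $k$. The test then has level $\alpha$.

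The number $N$ of negative $D_j$ converges in distribution to a Poisson variable with mean $\lambda$. Their largest absolute value tends to zero in probability, because $r\,\Phi(-\delta-\varepsilon)\to0$ for each $\varepsilon>0$. A retained partition can include the true ranking only if its set $J$ contains all the negative differences. Suppose that $N\ge1$. Such a set $J$ is rejected by (b) if $k\ge\max(k_0,4N)$. Outside an event of probability tending to zero, all the smaller ones are rejected by (a). The coverage is therefore at most $e^{-\lambda}+o(1)$, and $\lambda$ is arbitrary.

\begin{thebibliography}{99}
\bibitem{TR} D. Al Mohamad, E. W. van Zwet, J. J. Goeman and A. Solari. Simultaneous confidence sets for ranks using the partitioning principle -- Technical report. arXiv:1708.02729, 2017.
\bibitem{EJS} D. Al Mohamad, E. W. van Zwet, A. Solari and J. J. Goeman. Simultaneous confidence intervals for ranks using the partitioning principle. \emph{Electron. J. Stat.} 15:2608--2646, 2021.
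\bibitem{Adapt} D. Al Mohamad, E. W. van Zwet, E. A. Cator and J. J. Goeman. Adaptive critical value for constrained likelihood ratio testing. \emph{Biometrika} 107:677--688, 2020.
\bibitem{Seq} D. Al Mohamad, J. J. Goeman and E. W. van Zwet. An improvement of Tukey's HSD with application to ranking institutions. arXiv:1708.02428, 2017.
\bibitem{Biom} D. Al Mohamad, J. J. Goeman and E. W. van Zwet. Simultaneous confidence intervals for ranks with application to ranking institutions. arXiv:1812.05507, 2018; \emph{Biometrics} 78:238--247, 2022.
\bibitem{Anderson} T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6:170--176, 1955.
\bibitem{BB} R. L. Berger and D. D. Boos. P values maximized over a confidence set for the nuisance parameter. \emph{J. Amer. Statist. Assoc.} 89:1012--1016, 1994.
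\bibitem{Birnbaum} A. Birnbaum. Characterizations of complete classes of tests of some multiparametric hypotheses, with applications to likelihood ratio tests. \emph{Ann. Math. Statist.} 26:21--36, 1955.
\bibitem{CS} G. Cox and X. Shi. Simple adaptive size-exact testing for full-vector and subvector inference in moment inequality models. \emph{Rev. Econ. Stud.} 90:201--228, 2023.
\bibitem{DGLN} D. Dadush, S. Garg, S. Lovett and A. Nikolov. Towards a constructive version of Banaszczyk's vector balancing theorem. \emph{Theory Comput.} 15(15):1--58, 2019.
\bibitem{Ehrhard} A. Ehrhard. Sym\'etrisation dans l'espace de Gauss. \emph{Math. Scand.} 53:281--301, 1983.
\bibitem{Finner} H. Finner. Stepwise multiple test procedures and control of directional errors. \emph{Ann. Statist.} 27:274--289, 1999.
\bibitem{FS} H. Finner and K. Strassburger. The partitioning principle: a powerful tool in multiple decision theory. \emph{Ann. Statist.} 30:1194--1213, 2002.
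\bibitem{GS} H. Goldstein and D. J. Spiegelhalter. League tables and their limitations: statistical issues in comparisons of institutional performance. \emph{J. R. Stat. Soc. A} 159:385--443, 1996.
\bibitem{GR} W. Guo and J. P. Romano. On stepwise control of directional errors under independence and some dependence. \emph{J. Statist. Plann. Inference} 163:21--33, 2015.
\bibitem{HM} P. Hall and H. Miller. Using the bootstrap to quantify the authority of an empirical ranking. \emph{Ann. Statist.} 37:3929--3959, 2009.
\bibitem{Harter} H. L. Harter. Tables of range and studentized range. \emph{Ann. Math. Statist.} 31:1122--1147, 1960.
\bibitem{HS} R. Heller and A. Solari. Simultaneous directional inference. \emph{J. R. Stat. Soc. B} 86:650--670, 2024.
\bibitem{KWW} M. Klein, T. Wright and J. Wieczorek. A joint confidence region for an overall ranking of populations. \emph{J. R. Stat. Soc. C} 69:589--606, 2020.
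\bibitem{Kon} V. Konarovskyi. A system of coalescing heavy diffusion particles on the real line. \emph{Ann. Probab.} 45:3293--3335, 2017.
\bibitem{LM} S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. \emph{SIAM J. Comput.} 44:1573--1582, 2015.
\bibitem{MPG} R. Marcus, E. Peritz and K. R. Gabriel. On closed testing procedures with special reference to ordered analysis of variance. \emph{Biometrika} 63:655--660, 1976.
\bibitem{MT} T. K. Matthes and D. R. Truax. Tests of composite hypotheses for the multivariate exponential family. \emph{Ann. Math. Statist.} 38:681--697, 1967.
\bibitem{MRSW} M. Mogstad, J. P. Romano, A. M. Shaikh and D. Wilhelm. Inference for ranks with applications to mobility across neighbourhoods and academic achievement across countries. \emph{Rev. Econ. Stud.} 91:476--518, 2024.
\bibitem{RSW} J. P. Romano, A. M. Shaikh and M. Wolf. A practical two-step method for testing moment inequalities. \emph{Econometrica} 82:1979--2002, 2014.
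\bibitem{SSF} S. K. Sarkar, P. K. Sen and H. Finner. On two results in multiple testing. \emph{IMS Lecture Notes Monogr. Ser.} 47:89--99, 2004.
\bibitem{Shaffer} J. P. Shaffer. Control of directional errors with stagewise multiple test procedures. \emph{Ann. Statist.} 8:1342--1347, 1980.
\bibitem{Welsch} R. E. Welsch. Stepwise multiple comparison procedures. \emph{J. Amer. Statist. Assoc.} 72:566--575, 1977.
\bibitem{WBT} P. H. Westfall, F. Bretz and R. D. Tobias. Directional error rates of closed testing procedures. \emph{Stat. Biopharm. Res.} 5:345--355, 2013.
\end{thebibliography}

\end{document}
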